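\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\vol}{vol}

\title{A Logarithmic Lower Bound for Locally Balanced Cuts,\\ Tight Below $1/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut is \emph{$\alpha$-locally balanced} if every vertex has at least an $\alpha$-fraction of its neighbors on the other side. Using introvert clustering, Chang and Dolatabadi recently found such a cut, for every constant $\alpha<1/4$, in $O(\log^2 n)$ randomized and $\widetilde O(\log^2 n)$ deterministic rounds of the $\LOCAL$ model. The known lower bounds in this range were $\Omega(\log\log n)$ and $\Omega(\log n)$, respectively. We study how far their upper bounds can be improved.

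First, for every constant $0<\alpha\le 1/2$, we prove an $\Omega(\log n)$ lower bound on graphs of unbounded degree that holds for randomized and even quantum algorithms. Second, for every constant $\alpha<1/6$, we match this bound with a deterministic $O(\log n)$-round algorithm. The complexity in this range is therefore $\Theta(\log n)$ in all three models. More generally, it is $\Theta(\log n/\log(1/\alpha))$ whenever $8/\log n\le\alpha\le 1/6-\varepsilon$ for a constant $\varepsilon>0$.

For constant $1/6\le\alpha<1/4$ we do not obtain matching bounds, but we give a randomized algorithm with $O(\log^{3/2}n\,\sqrt{\log\log n})$ rounds. Hence the randomized $O(\log^2 n)$ bound is not tight for any constant $\alpha<1/4$.
\end{abstract}

\section{Introduction}

Our setting is the $\LOCAL$ model~\cite{Linial}. The network is a connected simple graph $G=(V,E)$ with $n\ge2$ vertices, which know $n$ and have distinct $O(\log n)$-bit identifiers. In one synchronous round, a vertex can send an arbitrary message to each neighbor and do arbitrary computation. Our randomized algorithm uses private randomness and succeeds with high probability, that is, with probability $1-n^{-c}$ for any desired constant $c$. In the quantum $\LOCAL$ model, computation and messages may be quantum. Logarithms are in base $2$, and $\widetilde O(\cdot)$ hides powers of $\log\log n$.

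\subsection{Locally Balanced Cut}

A \emph{cut} gives each vertex a side in $\{0,1\}$. For $0<\alpha\le1/2$, it is \emph{$\alpha$-locally balanced} if each vertex $v$ has at least $\alpha\deg(v)$ neighbors on the other side. A maximum cut has this property, so a solution always exists.

\paragraph{Prior work.}
The case $\alpha=1/2$ is the locally optimal cut problem. On graphs of maximum degree $\Delta$, Balliu et al.~\cite{Potential} solved it in $O(\Delta^2\log^6n)$ randomized rounds and proved a quantum lower bound of $\Omega(\min\{\Delta,\sqrt n\})$.

Chang and Dolatabadi~\cite{CD} introduced the relaxation to smaller $\alpha$ as an application of their layered introvert network decomposition. For every constant $\alpha<1/4$, they obtained $O(\log^2n)$ randomized and $\widetilde O(\log^2n)$ deterministic rounds. They also observed that the lower bounds for $2$-partial $2$-coloring of Balliu, Hirvonen, Lenzen, Olivetti, and Suomela~\cite{BHLOS} apply to every constant $\alpha>0$. These are $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic rounds. This leaves a quadratic gap for deterministic algorithms and an exponential gap for randomized ones.

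\paragraph{A lower bound for every $\alpha$.}
When $\alpha$ is small, a random cut satisfies each high-degree vertex with very good probability. One might therefore expect a $(\log\log n)^{O(1)}$-round randomized algorithm, as for many problems in the regime of the Lov\'asz local lemma. We show that there is none.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le\Delta\le n$ and $8/\log\Delta\le\alpha\le1/2$. Suppose that an algorithm finds an $\alpha$-locally balanced cut with probability greater than $1/2$ on every connected bipartite $n$-vertex graph of maximum degree at most $\Delta$. Then it needs
\[
\Omega\left(\frac{\log\Delta}{\log(1/\alpha)}\right)
\]
rounds. This holds in the randomized and quantum $\LOCAL$ models, even with shared randomness or entanglement.
\end{theorem}

With $\Delta=n$ and constant $\alpha$, the bound is $\Omega(\log n)$. To our knowledge, it is also the first nonconstant quantum lower bound for $\alpha<1/4$.

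\paragraph{How far the upper bounds can be improved.}
Below $1/6$, the lower bound is attained by a deterministic algorithm.

\begin{theorem}[Deterministic algorithm]\label{thm:det}
Fix a constant $0<\varepsilon<1/6$. For every $0<\alpha\le1/6-\varepsilon$, an $\alpha$-locally balanced cut can be found deterministically in $O(\log n/\log(1/\alpha)+\log^*n)$ rounds.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix a constant $0<\varepsilon<1/6$. For $8/\log n\le\alpha\le1/6-\varepsilon$, the deterministic, randomized, and quantum complexities of $\alpha$-locally balanced cut on general graphs are all $\Theta(\log n/\log(1/\alpha))$. In particular, they are $\Theta(\log n)$ for every constant $0<\alpha<1/6$.
\end{corollary}

The corollary follows from the two theorems because $\log^*n=O(\log n/\log\log n)$. In the rest of the range treated in~\cite{CD}, we narrow the randomized gap without closing it.

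\begin{theorem}[Randomized algorithm]\label{thm:rand}
For every constant $0<\alpha<1/4$, an $\alpha$-locally balanced cut can be found in $O(\log^{3/2}n\,\sqrt{\log\log n})$ rounds with high probability.
\end{theorem}

Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Round complexity of $\alpha$-locally balanced cut on general graphs, for constant $\alpha>0$.}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
Range & Type & Rounds & Reference\\
\midrule
$\alpha\le1/2$ & Deterministic lower bound & $\Omega(\log n)$ & \cite{BHLOS}\\
$\alpha\le1/2$ & Randomized lower bound & $\Omega(\log\log n)$ & \cite{BHLOS}\\
$\alpha<1/4$ & Deterministic upper bound & $\widetilde O(\log^2n)$ & \cite{CD}\\
$\alpha<1/4$ & Randomized upper bound & $O(\log^2n)$ & \cite{CD}\\
\midrule
$\alpha\le1/2$ & Randomized and quantum lower bound & $\Omega(\log n)$ & Theorem~\ref{thm:lower}\\
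$\alpha<1/6$ & Deterministic upper bound & $O(\log n)$ & Theorem~\ref{thm:det}\\
$\alpha<1/4$ & Randomized upper bound & $\widetilde O(\log^{3/2}n)$ & Theorem~\ref{thm:rand}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Techniques}

\paragraph{Terminology.}
The \emph{volume} of $S\subseteq V$ is $\vol(S)=\sum_{v\in S}\deg(v)$. Degrees and distances always refer to $G$, and $B(v,r)$ is the ball of radius $r$ around $v$. An edge \emph{meets} $S$ if it has an endpoint in $S$, and \emph{avoids} $S$ otherwise. For $H\subseteq E$, we write $H(S)$ for the set of edges of $H$ that meet $S$. We put $a_+=\max\{a,0\}$.

Our algorithms gradually \emph{settle} vertices. A settled vertex has a permanent side, and it has an $\alpha$-fraction of its neighbors settled on the other side.

\paragraph{Forcing agreement.}
Consider a $d$-ary tree with $d\approx1/\alpha$. If all leaves are on the same side, then the whole tree must be properly $2$-colored. Forced alternation along layers, combined with indistinguishability, is also the basis of the lower bound for $\alpha=1/2$ in~\cite{Potential}. For small $\alpha$, the difficulty is to make the leaves agree, since an algorithm can place them at random. We use $2d-1$ high-degree hubs and attach one tree to every set of $d$ hubs. Some $d$ hubs must agree, and they force all leaves of their tree to agree.

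\paragraph{Supported sets.}
The algorithm of~\cite{CD} processes $O(\log n)$ layers of clusters, each of diameter $O(\log n)$. We drop the diameter requirement. Instead, we fix a tentative cut and look for a set in which each vertex has enough cut edges leading into the set. Such sets are closed under union, so all vertices can search their own balls independently. We show that radius $O(\log n)$ is enough to capture the entire dense part of the cut. The proof is a ball-growing argument, related to the locality of dense subgraphs~\cite{SuVu,CHR} and of improving sets~\cite{Potential}.

A constant number of tentative cuts suffices to separate almost every adjacent pair half of the time. Once we have tried all of them, every subset of the remaining vertices has at most about a $4\alpha$-fraction of its volume in internal edges. On the other hand, a vertex with a $2\alpha$-fraction of settled neighbors can settle by itself. When $4\alpha+2\alpha<1$, this rule finishes in $O(\log n)$ rounds.

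\paragraph{Going up to $1/4$.}
For larger $\alpha$, we first improve the tentative cut. Each vertex tries to collect shares of cut edges worth almost a quarter of its degree. We halve the total deficit in $O(k\log k)$ rounds, at the price of lowering the target by $O(1/k)$. After $k$ such steps, one supported set covers all but an $O(2^{-k})$-fraction of the volume, in expectation. We then take $k\approx\sqrt{\log n}$.

Routing a deficit, cutting off a level set, and spending the slack in installments are ideas from expander trimming~\cite{SW,CMPS}. Accelerated gradient descent on fractional orientations was used for densest subgraph in~\cite{HQC}. Our version has a round complexity independent of $n$ and $\Delta$, once some correlated randomness has been precomputed, and it alternates with a step that rebuilds the removed part of the cut.

\subsection{Roadmap}
Sections~\ref{sec:lower}, \ref{sec:det}, and~\ref{sec:rand} prove Theorems~\ref{thm:lower}, \ref{thm:det}, and~\ref{thm:rand}, respectively. Section~\ref{sec:open} lists the questions that remain.

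\section{The Lower Bound}\label{sec:lower}

We construct two graphs that look the same from a set $X$ of vertices, although no output on $X$ is valid for both.

\subsection{The Two Graphs}

Set
\[
d=\lceil1/\alpha\rceil\qquad\text{and}\qquad m=\left\lfloor\tfrac14\log_d\Delta\right\rfloor .
\]
The assumptions of Theorem~\ref{thm:lower} give $\Delta\ge2^{16}$ and $2\le d\le1+\frac18\log\Delta$. Since $\log(1+t)\le t$ for $t\ge1$, we have $\log d\le\frac18\log\Delta$, and hence $m\ge2$.

\paragraph{The graph $G_0$.}
Start with $2d-1$ \emph{hubs}, which form level $0$. For every set $S$ of $d$ hubs, add a complete $d$-ary tree $T_S$ with levels $1,\ldots,2m$. Its leaves are at level $1$ and its root $r_S$ is at level $2m$. Join every leaf of $T_S$ to every hub in $S$. The number of vertices so far is at most
\[
2d+4^d d^{2m}\le2d+4\Delta^{3/4}\le\Delta .
\]
Attach a path to one hub to bring the number of vertices to $n$.

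\paragraph{The graph $G_1$.}
Modify $G_0$ as follows. For every vertex at level $m-1$, replace the edge to its parent by an edge to its grandparent. The vertices at level $m$ now have degree one.

Both graphs are connected and bipartite and have maximum degree at most $\Delta$.

\begin{lemma}[Forcing]\label{lem:force}
Let $b\in\{0,1\}$, and consider an $\alpha$-locally balanced cut of $G_b$. If all hubs of $S$ are on side $c$, then $r_S$ is on side $c+b \bmod 2$.
\end{lemma}

\begin{proof}
Suppose that all but $j$ neighbors of a vertex $v$ are on one side, where $j<\alpha\deg(v)$. Then $v$ must be on the other side.

In $G_0$, every vertex of $T_S$ has $d$ neighbors one level below and at most one other neighbor. We have $1<\alpha(d+1)$, so the observation applies to every such vertex. By induction, level $i$ of $T_S$ is on side $c+i \bmod 2$. In particular, $r_S$ is on side $c$.

In $G_1$, the same induction reaches level $m-1$. A vertex at level $m+1$ has $d^2$ neighbors at level $m-1$ and $d+1$ other neighbors. Since $\alpha d\ge1$, we have $d+1<\alpha(d^2+d+1)$. Thus level $m+1$ is opposite to level $m-1$. From there the sides alternate up to the root. One alternation has been skipped, so $r_S$ is on side $1-c$.
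\end{proof}

\subsection{Indistinguishability}

We use the standard \emph{non-signaling} property~\cite{GKM,AF}. For a $T$-round algorithm and a vertex set $X$, the joint distribution of the outputs on $X$ depends only on the vertices within distance $T$ of $X$, together with their inputs and incident edges. This holds for randomized and quantum algorithms, also with shared randomness or entanglement that is independent of the input graph.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the same identifiers in $G_0$ and $G_1$. Let $X$ consist of the hubs and the roots. Only vertices at levels $m-1$, $m$, and $m+1$ have different incident edges in the two graphs, and these vertices are at distance at least $m-1$ from $X$. Hence an algorithm with at most $m-2$ rounds has the same output distribution on $X$ in both graphs.

In every output, some $d$ hubs are on the same side. Let $S$ be the first such set in a fixed order, and let $\mathcal E$ be the event that $r_S$ is on the same side as the hubs of $S$. This event is determined by the outputs on $X$, so it has the same probability $p$ in both graphs.

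By Lemma~\ref{lem:force}, the algorithm succeeds with probability at most $p$ on $G_0$ and at most $1-p$ on $G_1$. One of these is at most $1/2$. Therefore at least $m-1=\Omega(\log\Delta/\log(1/\alpha))$ rounds are needed.
\end{proof}

\section{A Matching Deterministic Algorithm}\label{sec:det}

We first develop a primitive that is used by both of our algorithms.

\subsection{Finding a Supported Set}

\begin{definition}[Supported set]
Fix $U\subseteq V$ and $H\subseteq E$. A set $F\subseteq U$ is \emph{$\alpha$-supported} if every $v\in F$ is joined by edges of $H$ to at least $\alpha\deg(v)$ vertices of $F\cup(V\setminus U)$.
\end{definition}

In our applications, $U$ is the set of unsettled vertices, and $H$ consists of edges that are cut when $U$ is given some tentative sides. All vertices of an $\alpha$-supported set can then be settled on their tentative sides.

\begin{lemma}[Support]\label{lem:support}
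Let $0<\alpha<\gamma$. Given $U$ and $H$, an $\alpha$-supported set $F$ with the following properties can be computed deterministically in $O(1+\log n/\log(\gamma/\alpha))$ rounds.
\begin{enumerate}
\item[(a)] For every $A\subseteq U\setminus F$, at most $\gamma\vol(A)$ edges of $H$ have both endpoints in $A$.
\item[(b)] There is a set $U^*$ with $U\setminus F\subseteq U^*\subseteq U$ and $|H(U^*)|\le\gamma\vol(U^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $R=\lceil2\log n/\log(\gamma/\alpha)\rceil$. Each $v\in U$ gathers its radius-$(R+1)$ neighborhood and computes the union $F_v$ of all $\alpha$-supported subsets of $U\cap B(v,R)$. It then informs the members of $F_v$. Let $F=\bigcup_vF_v$. A union of $\alpha$-supported sets is $\alpha$-supported, so $F$ is as well.

\paragraph{The sparse part.}
For the analysis, let $U^*$ maximize $\gamma\vol(S)-|H(S)|$ over all $S\subseteq U$, and put $K=U\setminus U^*$. Comparing $U^*$ with $U^*\setminus A$ and with $U^*\cup P$ gives
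\begin{align}
|H(A)\setminus H(U^*\setminus A)|&\le\gamma\vol(A)&&\text{for all }A\subseteq U^*,\label{eq:sparse}\\
|H(P)\setminus H(U^*)|&\ge\gamma\vol(P)&&\text{for all }P\subseteq K.\label{eq:dense}
\end{align}
It suffices to prove $K\subseteq F$. Indeed, this gives $U\setminus F\subseteq U^*$. Then (a) follows from~\eqref{eq:sparse}, since an edge inside $A$ avoids $U^*\setminus A$, and (b) is the case $A=U^*$.

\paragraph{The dense part is found locally.}
Fix $v\in K$ and start with $Z=K\cap B(v,R)$. As long as some $u\in Z$ has fewer than $\alpha\deg(u)$ edges of $H$ to $Z\cup(V\setminus U)$, charge these edges to $u$ and delete $u$ from $Z$. The final set $Z$ is $\alpha$-supported, so it is contained in $F_v$. We show that $v$ is never deleted.

Let $P_j$ be the set of deleted vertices in $B(v,j)$, and let $j<R$. Consider an edge of $H(P_j)\setminus H(U^*)$. Each of its endpoints lies in $V\setminus U$ or in $K\cap B(v,j+1)$, and at least one endpoint is deleted. The edge is therefore charged to its first deleted endpoint, which belongs to $P_{j+1}$. By~\eqref{eq:dense},
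\[
\gamma\vol(P_j)\le\alpha\vol(P_{j+1}).
\]
If $v$ were deleted, then $\vol(P_0)\ge1$, and so $\vol(P_R)\ge(\gamma/\alpha)^R\ge n^2$. This contradicts $\vol(V)<n^2$.
\end{proof}

\subsection{The Distributed Cut Algorithm}

The tentative cuts come from a defective coloring. We use the following version of Kuhn's algorithm~\cite{Kuhn}, with unit edge weights.

\begin{theorem}[Kawarabayashi and Schwartzman {\cite[Theorem~2]{KS}}]\label{thm:defective}
For every constant $0<\varepsilon<1/e$, there is a deterministic $O(\log^*n)$-round algorithm that colors the vertices with $O(\varepsilon^{-2})$ colors so that every vertex $v$ has at most $\varepsilon\deg(v)$ neighbors of its own color.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Set $\gamma=\sqrt{\alpha/6}$, so that $\gamma/\alpha=1/(6\gamma)=(6\alpha)^{-1/2}$. Since $6\alpha\le1-6\varepsilon$, we have
\begin{equation}\label{eq:ratio}
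\log(\gamma/\alpha)=\log\frac1{6\gamma}=\Theta(\log(1/\alpha)),
\end{equation}
with constants depending only on $\varepsilon$.

Compute the coloring $\varphi$ of Theorem~\ref{thm:defective}, and encode its colors by distinct vectors of $\mathbb F_2^q$, where $q=O(1)$. Call an edge \emph{proper} if its endpoints have different colors. For $a\in\mathbb F_2^q$, define a cut by $\sigma_a(v)=\langle a,\varphi(v)\rangle$. Every proper edge is cut by exactly half of the cuts $\sigma_a$.

\paragraph{First stage: trying all cuts.}
Process the vectors $a\in\mathbb F_2^q$ one at a time. Let $U$ be the current set of unsettled vertices, and let $H$ consist of the edges inside $U$ that are cut by $\sigma_a$. Apply Lemma~\ref{lem:support}, and settle each $v\in F$ on side $\sigma_a(v)$. This is allowed because $v$ has at least $\alpha\deg(v)$ neighbors in $F$ on the other side.

Let $U_0$ be the unsettled set after this stage, and let $A\subseteq U_0$. By Lemma~\ref{lem:support}(a), each $\sigma_a$ cuts at most $\gamma\vol(A)$ edges inside $A$. Averaging over $a$ gives
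\begin{equation}\label{eq:proper}
\#\{\text{proper edges inside }A\}\le2\gamma\vol(A).
\end{equation}

\paragraph{Second stage: responding to settled neighbors.}
In each round, every unsettled vertex $v$ with at least $2\alpha\deg(v)$ settled neighbors settles on the side opposite to their majority, breaking ties arbitrarily. This gives $v$ at least $\alpha\deg(v)$ opposite neighbors, whatever the other vertices do.

Let $U_t$ be the unsettled set after $t$ such rounds. A vertex $v\in U_{t+1}$ has more than $(1-2\alpha)\deg(v)$ neighbors in $U_t$. Its number of proper edges to $U_t$ is therefore at least
\[
(1-2\alpha-\varepsilon)\deg(v)\ge\tfrac23\deg(v).
\]
Summing over $U_{t+1}$ counts each proper edge inside $U_t$ at most twice. By~\eqref{eq:proper},
\[
\tfrac23\vol(U_{t+1})\le4\gamma\vol(U_t),
\qquad\text{that is,}\qquad
\vol(U_{t+1})\le6\gamma\vol(U_t).
\]

\paragraph{Round complexity.}
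Since $\vol(U_0)<n^2$, the second stage settles all remaining vertices in $O(1+\log n/\log(1/\alpha))$ rounds by~\eqref{eq:ratio}. The first stage makes $O(1)$ calls to Lemma~\ref{lem:support}, each with the same round bound. The coloring adds $O(\log^*n)$ rounds.
\end{proof}

\section{A Randomized Algorithm up to \texorpdfstring{$1/4$}{1/4}}\label{sec:rand}

Throughout this section, $\alpha<1/4$ is a positive constant, and we write $\alpha=1/4-5\eta$. Thus $0<\eta<1/20$. Hidden constants may depend on $\eta$.

\subsection{Sharings and Two Tools}

\begin{definition}[Sharing and deficit]
Let $U\subseteq V$, and let $H$ be a set of edges that all meet $U$. A \emph{sharing} $y$ of $(U,H)$ consists of numbers $y_{e,v}\ge0$, for $e\in H$ and $v\in e\cap U$, with $\sum_{v\in e\cap U}y_{e,v}=1$ for each $e$. Write $y(v)=\sum_ey_{e,v}$ and $y(S)=\sum_{v\in S}y(v)$. The \emph{deficit} of $y$ at level $\gamma$ is
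\[
\Phi_\gamma(y)=\sum_{v\in U}\bigl(\gamma\deg(v)-y(v)\bigr)_+ .
\]
\end{definition}

For every $S\subseteq U$, the definition gives
\begin{equation}\label{eq:cert}
|H(S)|\ge y(S)\ge\gamma\vol(S)-\Phi_\gamma(y).
\end{equation}
Together with Lemma~\ref{lem:support}(b), this will show that a small deficit leaves few vertices unsettled. We reduce the deficit with the help of two known tools.

\paragraph{Correlated thresholds.}
A \emph{$\lambda$-field} is a family of random variables $(\theta_v)_{v\in V}$, each uniform in $[0,1]$, such that $\Pr[\theta_u\ne\theta_v]\le\lambda$ for every edge $uv$.

\begin{theorem}[Miller, Peng, and Xu~\cite{MPX}; see also~\cite{FGV}]\label{thm:mpx}
For $1/n\le\lambda<1$, a randomized $O(\lambda^{-1}\log n)$-round algorithm partitions $V$ into clusters of diameter $O(\lambda^{-1}\log n)$ so that the endpoints of each edge lie in different clusters with probability at most $\lambda$.
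\end{theorem}

Drawing one uniform number per cluster gives a $\lambda$-field. Messages are unbounded, so any number of independent fields can be built in parallel in $O(\lambda^{-1}\log n)$ rounds. We build all fields at the start and use each only once. Hence every field is independent of the input of the call that uses it. The round bounds in Lemmas~\ref{lem:prune} and~\ref{lem:refill} exclude this precomputation.

\paragraph{Accelerated gradient descent.}
We use the following standard guarantee.

\begin{theorem}[Nesterov's method; see {\cite[Theorem~10.42]{Beck}}]\label{thm:agd}
Let $\Psi:\mathbb R^I\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $z^*$ be its minimizer over $[0,1]^I$. Start from $w^0=z^0\in[0,1]^I$ and iterate
\[
z^{t+1}=\Pi\bigl(w^t-\nabla\Psi(w^t)/L\bigr),\qquad
w^{t+1}=z^{t+1}+\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\,(z^{t+1}-z^t),
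\]
where $\Pi$ clips each coordinate to $[0,1]$. Then
\[
\Psi(z^t)-\Psi(z^*)\le\bigl(1-\sqrt{\mu/L}\bigr)^t\Bigl(\Psi(z^0)-\Psi(z^*)+\tfrac\mu2\|z^0-z^*\|^2\Bigr).
\]
\end{theorem}

Strong convexity gives $\frac\mu2\|z-z^*\|^2\le\Psi(z)-\Psi(z^*)$ for every $z\in[0,1]^I$. If $\Psi\ge0$, it follows that
\begin{equation}\label{eq:agd}
\|z^t-z^*\|^2\le\frac4\mu\bigl(1-\sqrt{\mu/L}\bigr)^t\,\Psi(z^0).
\end{equation}

\subsection{Pruning}

The next lemma removes a set of small volume, after which little deficit remains at a slightly lower level.

\begin{lemma}[Pruning]\label{lem:prune}
Let $\gamma,\delta,\zeta\in(0,1)$. Let $y$ be a sharing of $(U,H)$, and put $\Phi=\Phi_\gamma(y)$. Given a $\lambda$-field with $\lambda\le\zeta\delta/10$, we can compute in $O\bigl(\frac1{\delta\sqrt\zeta}\log\frac2{\delta\zeta}\bigr)$ rounds a set $A\subseteq U$ and a sharing $y'$ of $(U\setminus A,H\setminus H(A))$ such that
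\begin{enumerate}
\item[(a)] $\vol(A)\le5\Phi/\delta$,
\item[(b)] $\E\,\Phi_{\gamma-\delta}(y')\le\zeta\Phi$,
\item[(c)] $\E\bigl[\,|H(A)|-\gamma\vol(A)\bigr]\le\zeta\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the set of edges of $H$ with both endpoints in $U$. Fix one endpoint $u$ of each $e\in I$. A sharing $z$ is determined by the numbers $z_{e,u}$, so we identify sharings with points of $[0,1]^I$. The quantities $z(v)$ extend to affine functions on $\mathbb R^I$. Set $\mu=\zeta\delta^2/200$, and define
\[
x_v(z)=\Bigl(\gamma-\frac{z(v)}{\deg(v)}\Bigr)_+,\qquad
\Psi(z)=\frac12\sum_{v\in U}\deg(v)\,x_v(z)^2+\frac\mu2\|z-y\|^2 .
\]
For a sharing $z$, each $x_v(z)$ lies in $[0,1]$. In particular, $\Psi(y)\le\Phi/2$.

\paragraph{Spreading the deficit.}
By the Cauchy--Schwarz inequality, all $z,z'\in\mathbb R^I$ satisfy
\begin{equation}\label{eq:lip}
\sum_{v\in U}\deg(v)\bigl(x_v(z)-x_v(z')\bigr)^2
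\le\sum_{v\in U}\frac{(z(v)-z'(v))^2}{\deg(v)}\le2\|z-z'\|^2 .
\end{equation}
Thus the first term of $\Psi$ is the convex function $w\mapsto\frac12\|w_+\|^2$, whose gradient is $1$-Lipschitz, composed with an affine map whose linear part has norm at most $\sqrt2$. So $\Psi$ is $\mu$-strongly convex and has a $3$-Lipschitz gradient. For $e=uv$, its derivative with respect to $z_{e,u}$ is
\[
x_v(z)-x_u(z)+\mu(z_{e,u}-y_{e,u}).
\]
An iteration of Theorem~\ref{thm:agd} therefore takes $O(1)$ rounds.

Run $O(\mu^{-1/2}\log(1/\mu))$ iterations starting from $y$, which is within the claimed round bound. Call the result $z$, and let $z^*$ be the exact minimizer. Write $x_v=x_v(z)$ and $x^*_v=x_v(z^*)$. By~\eqref{eq:agd} and~\eqref{eq:lip},
\begin{equation}\label{eq:close}
\|z-z^*\|^2\le\mu^2\Phi
\qquad\text{and}\qquad
\sum_{v\in U}\deg(v)(x_v-x_v^*)^2\le2\mu^2\Phi .
\end{equation}

\paragraph{The output.}
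Let $\tau_v=\frac\delta2(1+\theta_v)$, where $\theta$ is the given field, and put
\[
A=\{v\in U:x_v>\tau_v\}.
\]
Let $y'$ be the restriction of $z$ to the edges that avoid $A$. Define the \emph{loss}
\[
\Lambda=\sum_{u\in A}\ \sum_{e=uv\in I,\ v\notin A}z_{e,v}.
\]
Every $v\in U\setminus A$ has $z(v)\ge(\gamma-\delta)\deg(v)$, so $\Phi_{\gamma-\delta}(y')\le\Lambda$. Every $u\in A$ has $z(u)\le\gamma\deg(u)$, so
\[
|H(A)|=z(A)+\Lambda\le\gamma\vol(A)+\Lambda .
\]
It remains to prove (a) and $\E\Lambda\le\zeta\Phi$.

\paragraph{The exact minimizer.}
For $e=uv\in I$, and either order of its endpoints, the optimality condition is
\[
z^*_{e,u}=\Pi\bigl(y_{e,u}+(x^*_u-x^*_v)/\mu\bigr).
\]
This has two consequences. First, $z^*_{e,v}=0$ whenever $x_u^*-x_v^*\ge\mu$. Hence
\begin{equation}\label{eq:slack}
z^*_{e,v}\,(x^*_u-x^*_v)_+\le\mu .
\end{equation}
Second, let $S=\{v\in U:x^*_v>0\}$. On each edge from $S$ to $U\setminus S$, the share of the endpoint in $S$ is at least as large in $z^*$ as in $y$. On every other edge, the total share of $S$ is the same in both. Therefore
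\begin{equation}\label{eq:mass}
\sum_{v\in U}\deg(v)\,x^*_v=\gamma\vol(S)-z^*(S)\le\gamma\vol(S)-y(S)\le\Phi .
\end{equation}

\paragraph{The removed volume.}
The set $Q=\{v\in U:x_v>\delta/2\}$ contains $A$ and does not depend on the field. Each $v\in Q$ has $x^*_v>\delta/4$ or $|x_v-x^*_v|>\delta/4$. By~\eqref{eq:mass} and~\eqref{eq:close},
\[
\vol(Q)\le\frac{4\Phi}\delta+\frac{32\mu^2\Phi}{\delta^2}\le\frac{5\Phi}\delta .
\]
This proves (a).

\paragraph{The expected loss.}
If $u\in A$ and $v\in U\setminus A$ are adjacent, then $\theta_u\ne\theta_v$ or $x_v\le\tau_u<x_u$. Thus, for $uv\in I$,
\[
\Pr[u\in A,\ v\notin A]\le\lambda+\frac2\delta(x_u-x_v)_+ .
\]
Both factors in~\eqref{eq:slack} lie in $[0,1]$, and the same holds with $z,x$ in place of $z^*,x^*$. Using $s\le\mu+s^2/\mu$ for $s\ge0$, we get
\begin{align*}
z_{e,v}(x_u-x_v)_+
&\le\mu+|z_{e,v}-z^*_{e,v}|+|x_u-x^*_u|+|x_v-x^*_v|\\
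&\le4\mu+\frac{(z_{e,v}-z^*_{e,v})^2+(x_u-x^*_u)^2+(x_v-x^*_v)^2}\mu .
\end{align*}
Sum this over the ordered pairs $(u,v)$ with $u\in Q$ and $uv\in I$. There are at most $\vol(Q)$ such pairs. By~\eqref{eq:close}, each of the three squares sums to at most $2\mu^2\Phi$. Consequently,
\[
\E\Lambda\le\lambda\vol(Q)+\frac2\delta\bigl(4\mu\vol(Q)+6\mu\Phi\bigr)
\le\Bigl(\frac{5\lambda}\delta+\frac{52\mu}{\delta^2}\Bigr)\Phi\le\zeta\Phi .\qedhere
\]
\end{proof}

\subsection{Refilling}

We now give new sides to the removed set. The constant $1/4$ arises as it does in~\cite{CD}, as a product of two halves. Here, a set $A$ is met by at least $\vol(A)/2$ edges, and random sides cut half of them in expectation.

\begin{lemma}[Refilling]\label{lem:refill}
Let $\xi\in(0,1)$ and $A\subseteq V$, and suppose that the vertices outside $A$ have given sides. Using independent $\lambda$-fields with $\lambda\le\eta^2\xi/40$, we can compute in $O(\xi^{-1/2}\log^2(2/\xi))$ rounds sides for $A$ and a sharing $y$ of $(A,H)$, where $H$ is the set of cut edges that meet $A$, such that
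\[
\E\,\Phi_{1/4-2\eta}(y)\le\xi\vol(A).
\]
\end{lemma}

\begin{proof}
Set $\zeta=\eta\xi/4$, $s=\lceil(2/\eta)\ln(2/\xi)\rceil$, and $A_0=A$.

\paragraph{One iteration.}
For $i=0,\ldots,s-1$, give the vertices of $A_i$ fresh independent uniform sides. Let $H_i$ be the set of cut edges that meet $A_i$. Take any sharing of $(A_i,H_i)$; its deficit at level $1/4-\eta$ is at most $\vol(A_i)$. Apply Lemma~\ref{lem:prune} with $\gamma=1/4-\eta$, $\delta=\eta$, and $\zeta$. Let $A_{i+1}$ be the removed set, and let $y_i$ be the resulting sharing.

Write $a_i=\E\vol(A_i)$. We have $\E|H_i|\ge a_i/4$. Also,
\[
|H_i|\le|H_i(A_{i+1})|+\vol(A_i)-\vol(A_{i+1}).
\]
Lemma~\ref{lem:prune}(c) now gives
\[
\tfrac14a_i\le\bigl(\tfrac14-\eta\bigr)a_{i+1}+\zeta a_i+a_i-a_{i+1}.
\]
Since $\zeta\le\eta/2$, it follows that
\[
a_{i+1}\le\frac{3/4+\zeta}{3/4+\eta}\,a_i\le(1-\eta/2)\,a_i .
\]

\paragraph{Combining the iterations.}
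An edge that meets $A_i$ and avoids $A_{i+1}$ keeps the sides of its endpoints after iteration $i$. If it is cut, we share it according to $y_i$. Cut edges that meet $A_s$ are shared arbitrarily. This defines the sharing $y$ on every cut edge that meets $A$.

By Lemma~\ref{lem:prune}(b), the expected deficit of $A_i\setminus A_{i+1}$ at level $1/4-2\eta$ is at most $\zeta a_i$. The expected deficit of $A_s$ is at most $a_s$. The total is at most
\[
\zeta\sum_{i<s}a_i+a_s\le\Bigl(\frac{2\zeta}\eta+\frac\xi2\Bigr)\vol(A)=\xi\vol(A).
\]
Each of the $s$ iterations takes $O(\xi^{-1/2}\log(2/\xi))$ rounds.
\end{proof}

\subsection{Completing the Randomized Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We may assume that $n$ is large. Set
\[
k=\left\lceil\sqrt{\frac{\log n}{\log\log n}}\right\rceil,\qquad
\delta=\frac\eta k,\qquad
\gamma_j=\frac14-2\eta-j\delta,\qquad
\lambda=\frac{\eta^3}{800k}.
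\]
This value of $\lambda$ satisfies the requirements of all calls below. The algorithm runs in \emph{epochs}. Let $U$ be the unsettled set at the start of an epoch. Give its vertices arbitrary tentative sides.

\paragraph{Reducing the deficit.}
During the epoch, $H$ denotes the current set of cut edges that meet $U$, and we maintain a sharing of $(U,H)$. Let $D_j$ be its deficit at level $\gamma_j$ after $j$ steps. We start with any sharing, so $D_0\le\vol(U)$.

For $j=0,\ldots,k-1$, apply Lemma~\ref{lem:prune} with level $\gamma_j$, parameter $\delta$, and $\zeta=1/4$. Then apply Lemma~\ref{lem:refill} to the removed set $A$, with $\xi=\delta/20$. The first call shares the cut edges in $H$ that avoid $A$, and the second call does not change their endpoints' sides. The second call shares the cut edges that meet $A$. Together, they give a sharing for the new tentative cut. Since $\gamma_{j+1}\le1/4-2\eta$, conditioned on the past we have
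\[
\E D_{j+1}\le\frac{D_j}4+\frac\delta{20}\cdot\frac{5D_j}\delta=\frac{D_j}2 .
\]
After $k$ steps, the level is $\gamma_k=1/4-3\eta$, and $\E D_k\le2^{-k}\vol(U)$.

\paragraph{Settling vertices.}
To end the epoch, apply Lemma~\ref{lem:support} to $(U,H)$ with $\gamma=1/4-4\eta>\alpha$. Settle the resulting $\alpha$-supported set $F$ on its tentative sides. By~\eqref{eq:cert}, the set $U^*$ from Lemma~\ref{lem:support}(b) satisfies
\[
\bigl(\tfrac14-3\eta\bigr)\vol(U^*)-D_k\le|H(U^*)|\le\bigl(\tfrac14-4\eta\bigr)\vol(U^*).
\]
Hence $\vol(U\setminus F)\le\vol(U^*)\le D_k/\eta$, and so
\[
\E\vol(U\setminus F)\le\frac{2^{-k}}\eta\vol(U)\le2^{-k/2}\vol(U).
\]
After $\lceil2(c+2)\log n/k\rceil$ epochs, the expected unsettled volume is at most $n^{-c}$. By Markov's inequality, all vertices are settled with probability at least $1-n^{-c}$. In that case, the cut is $\alpha$-locally balanced.

\paragraph{Round complexity.}
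A step takes $O(k\log k)$ rounds for pruning and $O(\sqrt k\log^2k)$ rounds for refilling. An epoch therefore takes $O(k^2\log k+\log n)=O(\log n)$ rounds. Building all fields in advance takes $O(k\log n)$ rounds. The total is
\[
O\Bigl(k\log n+\frac{\log^2n}k\Bigr)=O\bigl(\log^{3/2}n\,\sqrt{\log\log n}\bigr).\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For every constant $0<\alpha<1/6$, the bounds of~\cite{CD} for locally balanced cut can be improved to $O(\log n)$ and no further, and neither randomness nor quantum communication helps.

For $1/6\le\alpha<1/4$, the randomized complexity lies between $\Omega(\log n)$ and $\widetilde O(\log^{3/2}n)$, and we have not improved the deterministic upper bound of $\widetilde O(\log^2n)$. We do not know whether $1/6$ is a real threshold. Can $O(\log n)$ rounds be achieved up to $1/4$? Can the thresholds in Lemma~\ref{lem:prune} be chosen deterministically?

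Finally, the $\Omega(\log n)$ bound relies on hubs of degree $n^{\Omega(1)}$. Theorem~\ref{thm:lower} and~\cite{BHLOS} together give a randomized lower bound of $\Omega(\log\Delta+\log\log n)$ for constant $\alpha$ and sufficiently large $\Delta$. Is this the correct bound for small constant $\alpha$ at every such degree?

\end{document}
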